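\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\mi}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}

\title{Exact One-Pass Memory--Sample Thresholds for Rare Components\\ of Mixed Generalized Linear Models with Even Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
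In a mixed generalized linear model in dimension $d$, the best spectral method needs order $d/\alpha^2$ samples to find a component of weight $\alpha$, even when order $d/\alpha$ samples determine it. We characterize this gap, with exact constants and no hardness assumption, for algorithms that read the samples once, have bounded memory, and may take unlimited time. The covariates are Gaussian, the signal is uniform on the sphere, the link is even but otherwise arbitrary, and the remaining responses are unrelated to the covariates. For every even $k\ge2$ and every inverse-polynomial weight $\alpha\le d^{-k-4}$, the weak recovery threshold is $\kappa_k d/\alpha^2$ for all memory sizes from $Cd^k\log d$ to $o(d^{k+2})$ bits. The constant $\kappa_k$ is explicit and is attained by storing moments of order at most $k$. For $k=2$ it is the spectral constant. For noiseless phase retrieval with such a weight $\alpha\le d^{-14}$, the spectral constant cannot be improved with $o(d^{12})$ bits, and it can be improved with $O(d^{12}\log d)$ bits.
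\end{abstract}

\noindent\textbf{Key words.} Mixed regression, spectral threshold, weak recovery, streaming algorithms, memory lower bounds, method of moments.

\smallskip
\noindent\textbf{MSC codes.} 62J12, 62H30, 68Q17, 68W27.

\section{Introduction}

This paper concerns the recovery of a unit vector $x^*\in\mathbb R^d$ that is responsible for a small fraction of $n$ unlabeled observations:
\begin{equation}\label{eq:model}
y_i=q\big(\eta_i\ip{a_i}{x^*}+(1-\eta_i)G_i,\ \varepsilon_i\big),\qquad i\in[n].
\end{equation}
The statistician sees the Gaussian covariates $a_i$ and the responses $y_i$, and knows the link $q$. The labels $\eta_i\sim\mathrm{Bern}(\alpha)$ and the noise $\varepsilon_i$ are hidden. The independent standard normal variables $G_i$ stand for the rest of the population. Thus \eqref{eq:model} isolates one component, of weight $\alpha$, of a mixed generalized linear model (GLM).

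Zhang, Mondelli and Venkataramanan \cite{ZMV} analyzed the spectral estimators for mixed GLMs that are built from
\begin{equation}\label{eq:D}
D=\frac1n\sum_{i=1}^n\mathcal T(y_i)a_ia_i^\top .
\end{equation}
For fixed weights, they showed that the best preprocessing $\mathcal T$ finds a component of weight $\alpha$ once
\begin{equation}\label{eq:spec}
\frac nd>\frac1{2\lambda_2\alpha^2},
\end{equation}
where $\lambda_2\le1$ depends on the link. Their lower bound, obtained by revealing the labels, has order $1/\alpha$. They ask what the nature of this gap is.

The two scalings correspond to very different uses of memory. The matrix $D$ can be accumulated in one pass with $O(d^2\log n)$ bits. The estimator that succeeds with about $d/\alpha$ noiseless samples stores them all and searches for a consistent subset. When the component is rare, the data set is far larger than $D$, and there are many memory sizes in between. We therefore ask:

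\begin{center}
\emph{Can an algorithm with bounded memory avoid the factor $1/\alpha^2$?\\[.25em]
How much memory does it take to improve even the constant in \eqref{eq:spec}?}
\end{center}

\subsection{Main contributions}

We answer both questions for one-pass algorithms and even links, when $\alpha$ is a sufficiently small inverse polynomial in $d$. Running time is unrestricted, and the link may be noiseless.

\begin{itemize}[leftmargin=5mm]
\item Theorem~\ref{thm:main} gives the exact weak recovery threshold as a function of memory. Let $k\ge2$ be even and $\alpha\le d^{-k-4}$. From $Cd^k\log d$ to $o(d^{k+2})$ bits, the threshold is $\kappa_kd/\alpha^2$, with $\kappa_k$ given by \eqref{eq:kappa}. It is therefore a staircase in the exponent of the memory. On each step, an optimal algorithm stores the empirical moments of order at most $k$.

\item The first step is the spectral threshold \eqref{eq:spec}, and $\kappa_k\ge1/k$ for every link. Hence any fixed polynomial memory forces order $d/\alpha^2$ samples once the component is rare enough. For noiseless phase retrieval, about $d/\alpha$ samples suffice without the memory constraint. So for one-pass algorithms the gap suggested in \cite{ZMV} is real.

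\item For noiseless phase retrieval, the first five steps have the same height (Corollary~\ref{cor:pr}). If $\alpha\le d^{-14}$, no one-pass algorithm with $o(d^{12})$ bits improves the constant in the threshold $d/(2\alpha^2)$. With $O(d^{12}\log d)$ bits, $0.46\,d/\alpha^2$ samples suffice.
\end{itemize}

\paragraph{Proof techniques}
We split the likelihood ratio by Hermite degree. The low degrees fit in memory, and we give them to the algorithm. They form a spherical spin glass, whose critical point is $\kappa_k$. For the middle degrees we prove two implications that sustain each other. As long as the memory has carried little information about $x^*$, two posterior samples are nearly orthogonal. As long as they are nearly orthogonal, $o(d^{k+2})$ bits can carry little new information. The high degrees contain the singular part of a noiseless link. We show that they affect a memory state only through individual samples that it remembers, and these are unlikely to come from the rare component.

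\subsection{Related work}

Spectral thresholds were found for GLMs in \cite{LL,MM}, for mixed GLMs in \cite{ZMV}, and for multi-index models in \cite{KZM}. Their optimality among first-order methods is studied in \cite{CMW,Tro}. For noiseless regression with a fraction $\alpha$ of inliers and oblivious contamination, Diakonikolas et al.\ \cite{DGKLP} proved a statistical query lower bound of order $\sqrt d/\alpha^2$, up to logarithms.

Memory lower bounds for learning follow two main routes; see \cite{MS} for a recent account. One analyzes branching programs directly \cite{Raz}. It gives order $d^2/\epsilon$ bits for parities with bias $\epsilon$ \cite{GKLR}. For Gaussian regression, \cite{SSV,OAI} prove sample lower bounds for algorithms with up to order $d^2$ bits.

The other route uses communication complexity \cite{Sha,SVW}. The closest earlier work is by Dudeja and Hsu \cite{DH}. They treat tensor PCA and non-Gaussian component analysis of order $p$, where moments of lower order carry no information. They show that the product of total signal-to-noise ratio, number of passes and memory must be about $d^{\lceil(p+1)/2\rceil}$ or more. For even $p$ and a total signal-to-noise ratio of order $d$, which is our scaling, this gives $d^{p/2}$ bits for one pass. Their bound covers several passes and ours does not. In our model we obtain the full $d^p$, allow informative lower moments, and identify the exact sample threshold.

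Several ingredients are borrowed. Discarding signals that become too likely is modeled on Raz's truncated path \cite{Raz}. The expansion \eqref{eq:lowdeg} is a low-degree likelihood ratio calculation \cite{KWB,BBHLS}. Adding up the information that a final state retains about individual samples follows \cite{BGW}. The constant $\kappa_k$ comes from Talagrand's theorem \cite{Tal}, through a Lindeberg replacement as in \cite{CH}. The connection between spin glass and recovery thresholds is familiar from tensor PCA \cite{JLM}.

\section{Preliminaries}\label{sec:prelim}

We write $dx$ for the uniform probability measure on $\Sph$, and $r=\ip x{x'}$ in double integrals. The total variation norm of a signed measure $\mu$ is $\|\mu\|$; for a positive measure it is the total mass. All limits are as $d\to\infty$. Constants $c,C>0$ do not depend on $d$. A quantity is \emph{negligible}, written $\negl$, if it is $O(d^{-b})$ for every fixed $b$.

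\paragraph{Model}
We study \eqref{eq:model} under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $x^*$ is uniform on $\Sph$.
\item The variables $a_i\sim\mathcal N(0,I_d)$, $G_i\sim\mathcal N(0,1)$, $\eta_i\sim\mathrm{Bern}(\alpha)$ and $\varepsilon_i\sim P_\varepsilon$ are independent of each other and of $x^*$.
\item The measurable link $q$ and the law $P_\varepsilon$ are fixed. The link is \emph{even}: $q(g,\varepsilon)$ and $q(-g,\varepsilon)$ have the same law for every $g$.
\item $\alpha=\alpha_d\ge d^{-A}$ for some fixed $A$.
\end{enumerate}
Assumption (A3) covers phase retrieval, with or without noise, and mixed linear regression with two antipodal signals of equal weight.

Let $G\sim\mathcal N(0,1)$ and $Y=q(G,\varepsilon)$. Let $Q$ be the law of a sample $z=(a,y)$ in which $a\sim\mathcal N(0,I_d)$ is independent of $y\sim Y$. Let $P_x$ be its law when $y=q(\ip ax,\varepsilon)$. Given $x^*$, the samples are i.i.d.\ with law $(1-\alpha)Q+\alpha P_{x^*}$. With $h_p$ the orthonormal Hermite polynomials, put
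\[
\zeta_p(y)=\E[h_p(G)\mid Y=y],\qquad \lambda_p=\E[\zeta_p(Y)^2]\in[0,1].
\]
By (A3), $\lambda_p=0$ for odd $p$.

\paragraph{One-pass algorithms}
An algorithm with $s\ge1$ bits of memory keeps a state in $\{0,1\}^s$. At step $i$, the new state is an arbitrary measurable function of $i$, the old state, the exact sample $z_i$, and a random tape independent of the data. The output $\hat x\in\Sph$ is a function of the last state and the tape. The algorithm knows $q$, $P_\varepsilon$, $\alpha$, $n$ and $d$.

\paragraph{Moment estimator}
For even $k$, consider the polynomial
\begin{equation}\label{eq:H}
H_k(x)=\alpha\sum_i f_x(z_i),\qquad f_x(a,y)=\sum_{p=2}^k\zeta_p(y)h_p(\ip ax).
\end{equation}
Its $O(d^k)$ coefficients are weighted empirical moments of the covariates, and they can be accumulated in one pass. The moment estimator is a draw from the density on $\Sph$ proportional to $e^{H_k}$. For $k=2$, the polynomial is the quadratic form of \eqref{eq:D} with $\mathcal T=\zeta_2$, up to scaling and an additive constant.

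\section{Main results}\label{sec:results}

Define
\begin{equation}\label{eq:kappa}
\xi_k(r)=\sum_{p=2}^k\lambda_pr^p,\qquad
\kappa_k=\inf_{0<r<1}\frac{-r-\log(1-r)}{\xi_k(r)},
\end{equation}
with $\kappa_k=\infty$ if $\xi_k\equiv0$.

\begin{theorem}[Exact threshold for each memory size]\label{thm:main}
Let \textup{(A1)--(A4)} hold, and fix an even $k\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\limsup n\alpha^2/d<\kappa_k$, that $s=o(d^{k+2})$, and that $\alpha s=O(d^{-2})$. Then every one-pass algorithm with $s$ bits of memory satisfies $\E\ip{\hat x}{x^*}^2\to0$.
\item Suppose that $\liminf n\alpha^2/d>\kappa_k$ and $\alpha\le d^{-k}$. Then there are $r_0>0$ and a one-pass algorithm with $O(d^k\log d)$ bits of memory such that $\PP(|\ip{\hat x}{x^*}|\ge r_0)\to1$.
\end{enumerate}
If $\alpha\le d^{-k-4}$, the conditions on $\alpha$ in both parts hold automatically.
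\end{theorem}

Section~\ref{sec:outline} reduces part (i) to a lemma and three propositions, which are proved in the appendices. Part (ii) uses the moment estimator and is proved in Appendix~\ref{app:low}.

\begin{remark}[Spectral threshold and the $1/\alpha^2$ law]
The numerator in \eqref{eq:kappa} is $r^2/2+r^3/3+\cdots$. Hence $\kappa_2=1/(2\lambda_2)$, the constant in \eqref{eq:spec}. Also $\xi_k(r)\le kr^2/2$, so $\kappa_k\ge1/k$ for every link.
\end{remark}

The unrelated responses can be replaced by many light components of a mixed GLM.

\begin{corollary}[Mixtures with light remaining components]\label{cor:mix}
Let $y_i=q(\ip{a_i}{x^*_{\upsilon_i}},\varepsilon_i)$, where $x_1^*,\dots,x_\ell^*$ are independent and uniform on $\Sph$, and the labels $\upsilon_i$ are i.i.d.\ with $\PP(\upsilon_i=j)=\alpha_j$. If $\alpha_1=\alpha$ and $\max_{j\ge2}\alpha_j=o(n^{-2})$, then Theorem~\ref{thm:main} holds for the estimation of $x_1^*$, under the same assumptions otherwise.
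\end{corollary}

\subsection{Noiseless phase retrieval}

For $q(g,\varepsilon)=|g|$, we have $\lambda_p=1$ for every even $p$. This link has the smallest $\kappa_k$ for every $k$.

\begin{corollary}[Memory needed to beat the spectral method]\label{cor:pr}
Let $q(g,\varepsilon)=|g|$ and let \textup{(A1)--(A4)} hold. Then
\[
\kappa_2=\kappa_4=\dots=\kappa_{10}=\tfrac12,\qquad \kappa_{12}<0.46,\qquad \kappa_k=\Theta\Big(\frac{\log k}k\Big)\ \text{ as }k\to\infty .
\]
Moreover, the following hold for one-pass algorithms and any fixed $\epsilon\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha\le d^{-14}$ and $n\le(1-\epsilon)d/(2\alpha^2)$, every algorithm with $o(d^{12})$ bits has vanishing overlap.
\item If $\alpha\le d^{-12}$ and $n\ge0.46\,d/\alpha^2$, an algorithm with $O(d^{12}\log d)$ bits has overlap bounded away from zero, with probability tending to one.
\item If $n\ge(1+\epsilon)d/\alpha$, an algorithm with $O(\alpha^{-1}d^2\log d)$ bits has overlap at least $1-\epsilon$, with probability tending to one.
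\end{enumerate}
\end{corollary}

\begin{remark}[A restriction on $\alpha$ is necessary]
By part (iii), Theorem~\ref{thm:main}(i) becomes false if $\alpha s=O(d^{-2})$ is relaxed to $\alpha s=O(d^2\log d)$. At that point the algorithm can store enough raw samples to determine $x^*$.
\end{remark}

\section{Proof outline}\label{sec:outline}

We now prove Theorem~\ref{thm:main}(i), deferring four statements to the appendices. By fixing the random tape, we may assume that the algorithm is deterministic. By adding samples that it ignores, we may assume that $n\alpha^2/d\to\kappa\in(0,\kappa_k)$. Note that $\alpha=O(d^{-2})$ and that $n$ is polynomial in $d$. Put $B=\sqrt d$, and choose even integers $R=R_d\to\infty$ so slowly that
\begin{equation}\label{eq:R}
R\le\log\log d,\qquad R^4s=o(d^{k+2}).
\end{equation}

\paragraph{Splitting by Hermite degree}
A \emph{profile} is a function $F(g,y)=\sum_{p\ge2,\ p\text{ even}}c_p(y)h_p(g)$ with $\sum_p\E c_p(Y)^2<\infty$. Write $F_x(a,y)=F(\ip ax,y)$. Then $\E_QF_x=0$, and the \emph{kernel} of $F$ is
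\[
K(r)=\E_Q[F_xF_{x'}]=\sum_p\E[c_p(Y)^2]\,r^p .
\]
It belongs to the class $\mathcal C$ of power series in $r^2$ with nonnegative summable coefficients. This class is closed under products. Each $\varphi\in\mathcal C$ is nonnegative, and $\varphi(\ip x{x'})$ is a positive semidefinite kernel. We use both properties repeatedly.

\begin{lemma}[Splitting]\label{lem:split}
At the cost of changing $\E\ip{\hat x}{x^*}^2$ by $o(1)$, the law of a sample given $x^*=x$ may be replaced by $\big(1+\alpha(F_x^\lo+F_x^\mi+F_x^\hi)\big)Q$. Here the three profiles satisfy $|F^\lo|,|F^\mi|\le B$ and $F^\hi\ge-1-2B$, and, uniformly in $r$,
\begin{equation}\label{eq:kernels}
K^\lo(r)=\xi_k(r)+o(1)r^2,\qquad
K^\mi(r)\le Rr^{k+2}+\negl,\qquad
K^\hi(r)\le\frac{2r^R}{1-r^2}+\negl .
\end{equation}
If $\xi_k\equiv0$, then $F^\lo=0$.
\end{lemma}

Fix $\gamma\in(0,1/2)$ with $\kappa':=\kappa/(1-2\gamma)^2<\kappa_k$. Put $\theta_0=\alpha/(1-2\gamma)$ and $\theta=\alpha/\gamma$. The law in Lemma~\ref{lem:split} is the mixture, with weights $1-2\gamma,\gamma,\gamma$, of
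\[
(1+\theta_0F_x^\lo)Q,\qquad(1+\theta F_x^\mi)Q,\qquad(1+\theta F_x^\hi)Q .
\]
These are probability measures for large $d$, since $\alpha B\to0$. We call a sample \emph{low}, \emph{middle} or \emph{high} accordingly. The types are independent of $x^*$, so we fix them; all bounds will be uniform in this choice. We also generate extra low samples, which the algorithm does not read, so that there are exactly $n$ low samples.

We compare three laws. Under $\PP$, the samples are as above. Under $\PP'$, the high samples are drawn from $Q$ instead. Under $\QQ$, all samples are drawn from $Q$.

\paragraph{Low degrees via a spherical spin glass}
Let $L(x)=\prod_{i\text{ low}}(1+\theta_0F_x^\lo(z_i))$. Below $\kappa_k$, the low samples leave the overlap of two posterior draws at the scale $d^{-1/2}$.

\begin{proposition}[Low degrees]\label{prop:low}
There are $c_0>0$ and a set $\mathcal G\subset\Sph$, determined by the low samples, such that $\PP(x^*\in\mathcal G)\to1$ and the measure $\nu_0(dx)=\one_{\mathcal G}(x)L(x)\,dx$ satisfies
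\[
\E_\QQ\iint e^{2c_0dr^2}\,\nu_0(dx)\nu_0(dx')\le C .
\]
\end{proposition}

\paragraph{Middle degrees via a truncated likelihood}
Cut the stream into $m=\lceil d\log d\rceil$ consecutive blocks of length at most $n_0=\lceil n/m\rceil$. Let $W_t$ be the state after block $t$. Let $\mathcal F_t$ be generated by all the low samples and $W_1,\dots,W_t$. Define
\[
L_t(x)=\prod_{i\text{ middle, in block }t}\big(1+\theta F_x^\mi(z_i)\big),\qquad
1+\Delta_t(x)=\E_\QQ[L_t(x)\mid\mathcal F_t],
\]
and $\Lambda_t=\prod_{t'\le t}(1+\Delta_{t'})$. Given $x^*=x$, the density of $\PP'$ with respect to $\QQ$ on $\mathcal F_t$ is $L(x)\Lambda_t(x)$.

Let $u=\lfloor c_1d/R\rfloor$. We call $x$ \emph{alive at time $t$} if $x\in\mathcal G$ and $\max_{t'\le t}\Lambda_{t'}(x)\le e^u$. Set
\[
\nu_t(dx)=\one\{x\text{ alive at }t\}\,L(x)\Lambda_t(x)\,dx,\qquad
M_t(\varphi)=\E_\QQ\iint\varphi(r)\,\nu_t(dx)\nu_t(dx').
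\]

\begin{proposition}[Middle degrees]\label{prop:mid}
If the constant $c_1>0$ is small enough, then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\max_{t\le m}M_t(e^{c_0dr^2})\le C$;
\item $\PP'(x^*\text{ is alive at time }m)\to1$.
\end{enumerate}
\end{proposition}

Part (a) uses the truncation at $e^u$, but not the memory bound. It implies that the kernel $K^\mi$ has Hilbert--Schmidt norm about $d^{-(k+2)/2}$ on $L^2(\nu_t)$. A state of $s$ bits can then retain only a fraction of about $\sqrt{s/d^{k+2}}$ of the information in a block. The total stays below $u$, which gives (b).

\paragraph{High degrees via forgetting}
For a noiseless link, the high samples of a single block can determine $x^*$. So we must also use the memory bound inside the blocks. We show, by induction on the length of the stream, that the high samples of a block change the law of its last state by $O(\theta Bs)$ on average.

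\begin{proposition}[High degrees]\label{prop:high}
The total variation distance between the laws of $(x^*,W_m)$ under $\PP$ and $\PP'$ tends to zero.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:high}, we may work under $\PP'$. The output is an $\mathcal F_m$-measurable unit vector, so
\[
\E_{\PP'}\big[\ip{\hat x}{x^*}^2\one\{x^*\text{ alive at }m\}\big]
=\E_\QQ\int\ip{\hat x}x^2\nu_m(dx)
\le\E_\QQ\Big\|\int xx^\top\nu_m(dx)\Big\|_F\le\sqrt{M_m(r^2)} .
\]
This is $O(d^{-1/2})$ by Proposition~\ref{prop:mid}(a). The remaining event has vanishing probability by Proposition~\ref{prop:mid}(b).
\end{proof}

\section{Discussion}

\paragraph{Larger weights and several passes}
The theorem needs a polynomially rare component. It does not cover the fixed weights of \cite{ZMV}, for which the whole data set has only $O(d^2)$ entries. It also needs a single pass, because the proof treats each block as fresh when it is read. Whether further passes change $\kappa_k$ is left open.

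\paragraph{Links that are not even}
If $\zeta_1\ne0$, a linear estimator already has positive overlap when $n\alpha^2/d$ is any positive constant. The question then becomes the best overlap for each memory size. Our method would have to control the posterior around a nonzero, moving mean.

\paragraph{Time and memory}
We make no claim that the moment estimator runs in polynomial time, so the improvement at $d^{12}$ bits does not give a fast algorithm. Conversely, the lower bound says nothing about fast algorithms that store the entire sample.

\begin{thebibliography}{99}\small
\bibitem{BGW} M.~Braverman, S.~Garg, and D.~P.~Woodruff, \emph{The coin problem with applications to data streams}, FOCS, 2020.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~B.~Hopkins, J.~Li, and T.~Schramm, \emph{Statistical query algorithms and low-degree tests are almost equivalent}, COLT, 2021.
\bibitem{CH} P.~Carmona and Y.~Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist., 42 (2006).
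\bibitem{CMW} M.~Celentano, A.~Montanari, and Y.~Wu, \emph{The estimation error of general first order methods}, COLT, 2020.
\bibitem{DGKLP} I.~Diakonikolas, C.~Gao, D.~M.~Kane, J.~Lafferty, and A.~Pensia, \emph{Information-computation tradeoffs for noiseless linear regression with oblivious contamination}, arXiv:2510.10665.
\bibitem{DH} R.~Dudeja and D.~Hsu, \emph{Statistical-computational trade-offs in tensor PCA and related problems via communication complexity}, arXiv:2204.07526.
\bibitem{GKLR} S.~Garg, P.~K.~Kothari, P.~Liu, and R.~Raz, \emph{Memory-sample lower bounds for learning parity with noise}, APPROX/RANDOM, 2021.
\bibitem{JLM} A.~Jagannath, P.~Lopatto, and L.~Miolane, \emph{Statistical thresholds for tensor PCA}, Ann. Appl. Probab., 30 (2020).
\bibitem{KZM} F.~Kova\v cevi\'c, Y.~Zhang, and M.~Mondelli, \emph{Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery}, COLT, 2025.
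\bibitem{KWB} D.~Kunisky, A.~S.~Wein, and A.~S.~Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.
\bibitem{LL} Y.~M.~Lu and G.~Li, \emph{Phase transitions of spectral initialization for high-dimensional non-convex estimation}, Inf. Inference, 9 (2020).
\bibitem{MS} \emph{Memory-sample tradeoffs in high-dimensional statistics}, arXiv:2612.42591.
\bibitem{MM} M.~Mondelli and A.~Montanari, \emph{Fundamental limits of weak recovery with applications to phase retrieval}, Found. Comput. Math., 19 (2019).
\bibitem{OAI} OpenAI, \emph{Memory and precision in noiseless Gaussian regression}, preprint, github.com/openai/math, 2026.
\bibitem{Raz} R.~Raz, \emph{A time-space lower bound for a large class of learning problems}, FOCS, 2017.
\bibitem{Sha} O.~Shamir, \emph{Fundamental limits of online and distributed algorithms for statistical learning and estimation}, NeurIPS, 2014.
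\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant, \emph{Memory-sample tradeoffs for linear regression with small error}, STOC, 2019.
\bibitem{SVW} J.~Steinhardt, G.~Valiant, and S.~Wager, \emph{Memory, communication, and statistical queries}, COLT, 2016.
\bibitem{Tal} M.~Talagrand, \emph{Free energy of the spherical mean field model}, Probab. Theory Related Fields, 134 (2006), pp.~339--382.
\bibitem{Tro} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, and F.~Krzakala, \emph{Fundamental computational limits of weak learnability in high-dimensional multi-index models}, arXiv:2405.15480.
\bibitem{ZMV} Y.~Zhang, M.~Mondelli, and R.~Venkataramanan, \emph{Precise asymptotics for spectral methods in mixed generalized linear models}, arXiv:2211.11368.
\end{thebibliography}

\appendix

\paragraph{Organization of the appendices}
Appendix~\ref{app:split} proves Lemma~\ref{lem:split}. Appendix~\ref{app:low} proves Proposition~\ref{prop:low} and Theorem~\ref{thm:main}(ii). Appendices~\ref{app:mid} and~\ref{app:high} prove Propositions~\ref{prop:mid} and~\ref{prop:high}. The corollaries are proved in Appendix~\ref{app:cor}.

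\section{Splitting the likelihood ratio (proof of Lemma~\ref{lem:split})}\label{app:split}

\paragraph{Smoothing}
For $\rho\in(0,1]$, let $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$, with $G'$ an independent standard normal. Let $P_x^\rho$ be the law of $(G_\rho x+a^\perp,Y)$, where $a^\perp$ is an independent standard Gaussian vector in $x^\perp$. Then $P_x^1=P_x$. For $\rho<1$, Mehler's formula gives $P_x^\rho=(1+F_x)Q$ with the profile
\[
F(g,y)=\sum_{p\ge2}\rho^p\zeta_p(y)h_p(g)\ge-1 .
\]

Fix $d\ge2$ and a Borel set $E$. We claim that $P_x^\rho(E)\to P_x(E)$ in $L^1(dx)$ as $\rho\uparrow1$. Under $\bar P^\rho=\int P_x^\rho\,dx$, the direction of $a$ is uniform and independent of $(\|a\|,y)$, and $\|a\|^2$ is $G_\rho^2$ plus an independent $\chi^2_{d-1}$ variable. The latter has a density, so $\bar P^\rho\to\bar P^1$ in total variation. For a bounded continuous $\psi$, we have $P_x^\rho\psi\to P_x\psi$ for every $x$. Therefore
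\[
\limsup_{\rho\uparrow1}\int|P_x^\rho(E)-P_x(E)|\,dx\le2\int|\one_E-\psi|\,d\bar P^1,
\]
which can be made arbitrarily small. This proves the claim.

The algorithm has finitely many states. Hence, given $x^*=x$, the probability of each final state is a polynomial in finitely many numbers $P_x(E)$. We can therefore choose $\rho=\rho_d<1$, tending to one, so that replacing $P_x$ by $P_x^\rho$ changes $\E\ip{\hat x}{x^*}^2$ by $o(1)$.

\paragraph{Clipping}
Let $F_1,F_2,F_3$ be the parts of $F$ with $p\le k$, $k<p\le R$ and $p>R$. Clip $F_1$ and $F_2$ to $[-B/2,B/2]$, and subtract their Gaussian means for each $y$. Call the resulting profiles $F^\lo$ and $F^\mi$, and put $F^\hi=F-F^\lo-F^\mi$. The pointwise bounds in the lemma follow.

For fixed $b\ge2$, Jensen's inequality and hypercontractivity give $\|\zeta_p\|_b\le\|h_p\|_b\le b^{p/2}$. So the $L^b(Q)$ norms of $F_1$ and $F_2$ are at most $Rb^R=d^{o(1)}$. Since $b$ is arbitrary, the profiles $F^\lo-F_1$, $F^\mi-F_2$ and $F^\hi-F_3$ have negligible $L^2(Q)$ norms. For any profiles $f,e$, the kernels satisfy
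\[
|K_{f+e}(r)-K_f(r)|\le\big(2\|f\|_2\|e\|_2+\|e\|_2^2\big)r^2,\qquad K_{f+e}(r)\le2K_f(r)+2\|e\|_2^2 .
\]
The first inequality gives the first statement in \eqref{eq:kernels}. The second, with $\lambda_p\le1$, gives the other two. \qed

\section{Low degrees via a spherical spin glass}\label{app:low}

Write $\xi=\xi_k$. If $\xi\equiv0$, then Theorem~\ref{thm:main}(ii) is vacuous and Proposition~\ref{prop:low} holds with $\nu_0(dx)=dx$. So assume $\xi\not\equiv0$.

We use the following consequence of the Crisanti--Sommers formula for even mixtures \cite[Theorem~1.1 and Section~2]{Tal}. Let $H$ be the centered Gaussian field on $\Sph$ with covariance $d\kappa\xi(\ip x{x'})$, and let $Z_0=\int e^{H(x)-d\kappa\xi(1)/2}dx$. Then $f_0=\lim d^{-1}\E\log Z_0$ exists. It is zero if $\kappa\xi(r)+r+\log(1-r)\le0$ on $[0,1)$, that is, if $\kappa\le\kappa_k$. Otherwise it is negative.

\begin{lemma}[Free energy]\label{lem:free}
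Fix $x^*$ and $\kappa>0$, and put $b(x)=\kappa\xi(\ip x{x^*})-\kappa\xi(1)/2$. Let $N/d\to\infty$. Let $\phi_1,\dots,\phi_N$ be i.i.d.\ random functions on $\Sph$, bounded by a deterministic $o(1)$, such that uniformly in $x,x'$,
\begin{equation}\label{eq:mom}
\E\phi_1(x)=\frac dN\big(b(x)+o(1)\big),\qquad
\E\phi_1(x)\phi_1(x')=\frac dN\big(\kappa\xi(\ip x{x'})+o(1)\big).
\end{equation}
Let $Z=\int\exp(\sum_i\phi_i(x))\,dx$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa<\kappa_k$, then for each $\eta>0$ there is $c>0$ such that $\PP(\log Z>\eta d)\le e^{-cd}$ for large $d$.
\item If $\kappa>\kappa_k$, there is $\eta>0$ such that $\PP(\log Z>\eta d)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The Gaussian case.} Let $Z_1=\int e^{H(x)+d\,b(x)}dx$. By the Gaussian change of measure and rotation invariance, $\PP(Z_1\in E)=\E[Z_0\one\{Z_0\in E\}]$. Both $\log Z_0$ and $\log Z_1$ deviate from their means by $\eta d$ with probability at most $2e^{-c\eta^2d}$.

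If $f_0=0$, then $\PP(|\log Z_1|\le\eta d)\ge e^{-\eta d}/2$ for every $\eta>0$ and large $d$. Concentration then forces $\E\log Z_1=o(d)$. If $f_0<0$, then
\[
\PP(\log Z_1\le\eta d)\le e^{f_0d/2}+e^{\eta d}\,\PP(\log Z_0\ge f_0d/2),
\]
which tends to zero for small $\eta>0$. In that case $\liminf d^{-1}\E\log Z_1>0$.

\emph{Replacement.} Write $H+d\,b$ as a sum of $N$ i.i.d.\ Gaussian fields; they satisfy \eqref{eq:mom}. For a probability measure $\mu$, Taylor's theorem gives
\[
\Big|\log\!\int e^\phi d\mu-\int\phi\,d\mu-\frac12\int\phi^2d\mu+\frac12\Big(\int\phi\,d\mu\Big)^2\Big|
\le C\int|\phi|^3e^{|\phi|}d\mu\int e^{|\phi|}d\mu .
\]
Uniformly in $\mu$, the right side has expectation $o(d/N)$ for $\phi_1$, and $O((d/N)^{3/2})$ for a Gaussian summand. Replace the summands one at a time, taking for $\mu$ the Gibbs measure of the other summands. This gives $\E\log Z=\E\log Z_1+o(d)$.

\emph{Concentration.} Removing $\phi_i$ changes $\log Z$ by $\log\int e^{\phi_i}d\mu$, where $\mu$ is independent of $\phi_i$. This change is $o(1)$, and its square is at most $C\int\phi_i^2d\mu$. So the Doob martingale of $\log Z$ has increments $o(1)$ and conditional variances $O(d/N)$. Freedman's inequality gives $\PP(|\log Z-\E\log Z|>\eta d)\le2e^{-c\eta^2d}$ for $\eta\le1$. Both claims follow.
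\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

We have $n\theta_0^2/d\to\kappa'$, and $\kappa'\lambda_2<1/2$ because $\kappa'<\kappa_k\le\kappa_2$. By \eqref{eq:kernels}, there are $r_0,c_2>0$ such that
\begin{equation}\label{eq:local}
\E_\QQ[L(x)L(x')]=\big(1+\theta_0^2K^\lo(r)\big)^n\le e^{(1/2-c_2)dr^2}\qquad\text{for }|r|\le r_0 .
\end{equation}

We next show that larger overlaps are exponentially unlikely. Let $x'$ be drawn from the density proportional to $L$. Fix $\kappa''\in(\kappa',\kappa_k)$, and generate further low samples until there are $N=\lceil n\kappa''/\kappa'\rceil$. With $x^*$ integrated out, the likelihood ratio of these $N$ samples is the variable $Z$ of Lemma~\ref{lem:free} for $\phi_i(x)=\log(1+\theta_0F^\lo_x(z_i))$. Since $\theta_0B\to0$, expanding the logarithm verifies \eqref{eq:mom} with $\kappa''$.

Consider the event
\[
\mathcal E=\Big\{\sum_{i\text{ new}}F_{x'}^\lo(z_i)\ge\tfrac12(N-n)\theta_0\xi(r_0)\Big\}.
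\]
Bernstein's inequality gives $\QQ(\mathcal E)\le e^{-c_3d}$. By Lemma~\ref{lem:free}(a),
\[
\PP(\mathcal E)\le e^{c_3d/2}\,\QQ(\mathcal E)+\PP(\log Z>c_3d/2)\le e^{-c_4d}.
\]
Under $\PP$, given $x^*$ and $x'$, the summands have mean $\theta_0K^\lo(\ip{x^*}{x'})$ and bounded variance. So, by Chebyshev's inequality, $\mathcal E$ has conditional probability at least $1/2$ whenever $|\ip{x^*}{x'}|>r_0$. Therefore $\PP(|\ip{x^*}{x'}|>r_0)\le2e^{-c_4d}$.

By Markov's inequality, with probability tending to one the posterior mass of $\{x':|\ip{x^*}{x'}|>r_0\}$ is at most $e^{-c_4d/2}$. By Lemma~\ref{lem:free}(a), also $\int L\le e^{c_4d/4}$ with probability tending to one. Hence $\PP(x^*\in\mathcal G)\to1$ for
\[
\mathcal G=\Big\{x:\ \int_{|\ip x{x'}|>r_0}L(x')\,dx'\le e^{-c_4d/4}\Big\}.
\]

Choose $c_0$ with $2c_0<\min(c_2,c_4/4)$. The pairs with $|r|>r_0$ contribute at most $e^{2c_0d-c_4d/4}\,\E_\QQ\int L\le1$ to the double integral. The other pairs contribute $O(1)$ by \eqref{eq:local}, since under $dx\,dx'$ the overlap has density at most $C\sqrt d\,(1-r^2)^{(d-3)/2}$. \qed

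\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Use only the first $N=\lfloor\kappa d/\alpha^2\rfloor$ samples, where $\kappa>\kappa_k$ is fixed and $N\le n$. Skip a sample unless $\|a\|^2\le2d$ and $\max_{p\le k}|\zeta_p(y)|\le\sqrt d$. Skipping has negligible probability.

Accumulate the coefficients of \eqref{eq:H}, rounding each update to precision $N^{-2}(d+1)^{-k}$. There are at most $(d+1)^k$ coefficients, and they are polynomially bounded. So $O(d^k\log d)$ bits suffice, and rounding changes $H_k$ by at most $1/N$ on the sphere. Output a draw from the density proportional to the exponential of the stored polynomial.

Put $\phi_i(x)=\alpha f_x(z_i)\one\{z_i\text{ kept}\}-\alpha^2\xi(1)/2$. Then $|\phi_i|\le C\alpha d^{(k+1)/2}=o(1)$. We have
\[
\E_Qf_x=0,\qquad\E_{P_{x^*}}f_x=\xi(\ip x{x^*}),\qquad\E_Qf_xf_{x'}=\xi(\ip x{x'}),
\]
and each moment of $f_x$ is bounded under both laws. So \eqref{eq:mom} holds. By Lemma~\ref{lem:free}(b), $Z\ge e^{\eta d}$ with probability tending to one.

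On the other hand, \eqref{eq:mom} gives $\E\exp(\sum_i\phi_i(x))\le\exp(d\kappa\xi(\ip x{x^*})+o(d))$. Choose $r_0>0$ with $\kappa\xi(r_0)\le\eta/3$. By Markov's inequality, with probability tending to one the region $|\ip x{x^*}|\le r_0$ contributes at most $e^{\eta d/2}$ to $Z$. The output therefore lies outside this region with probability tending to one. \qed

\section{Middle degrees via a truncated likelihood}\label{app:mid}

Write $K=K^\mi$. We have $n\theta^2=O(d)$ and $n_0\theta^2K(1)=O(R/\log d)=o(1)$.

\subsection{Overlaps stay small (proof of Proposition~\ref{prop:mid}(a))}

Let $U=(1+\theta^2K)^{n_0}-1\in\mathcal C$. Since $k\ge2$, \eqref{eq:kernels} gives
\begin{equation}\label{eq:U}
mU(r)\le CdK(r)\le\frac{CR}d\,(1+dr^2)^2 .
\end{equation}
We first claim that
\begin{equation}\label{eq:step}
M_t(\varphi)\le M_{t-1}(\varphi)+M_{t-1}(\varphi U)\qquad\text{for }\varphi\in\mathcal C .
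\end{equation}
Since $\varphi\ge0$, the quadratic form $\iint\varphi\,d\nu\,d\nu$ increases when $\nu_t$ is replaced by the larger measure $\E_\QQ[L_t\mid\mathcal F_t]\,\nu_{t-1}$. Since $\varphi$ is positive semidefinite, the form is convex, so its expectation increases again when we remove the conditional expectation. Finally, $\E_\QQ[L_t(x)L_t(x')\mid\mathcal F_{t-1}]\le1+U(r)$. This proves \eqref{eq:step}.

Next, $\nu_t\le e^u\nu_0$ and $\E_\QQ[\nu_t\mid\mathcal F_0]\le\nu_0$. Using one bound for each of the two factors gives
\begin{equation}\label{eq:crude}
M_t(\psi)\le e^uM_0(\psi)\qquad\text{for every }\psi\ge0 .
\end{equation}
Sum \eqref{eq:step} over time, and apply the result successively to $\varphi,\varphi U,\dots,\varphi U^{u-1}$. Bound the last term by \eqref{eq:crude}. We obtain
\begin{equation}\label{eq:lowdeg}
M_t(\varphi)\le\sum_{j<u}\binom mjM_0(\varphi U^j)+e^u\binom muM_0(\varphi U^u).
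\end{equation}

Take $\varphi=e^{c_0dr^2}$. For $j\ge1$, we have $(1+dr^2)^{2j}\le(Cj)^{2j}e^{c_0dr^2}$. By \eqref{eq:U} and Proposition~\ref{prop:low},
\[
\binom mjM_0(\varphi U^j)\le\frac C{j!}\Big(\frac{CRj^2}d\Big)^j\le C\Big(\frac{C'Rj}d\Big)^j,
\]
where $C'$ does not depend on $c_1$. Choose $c_1=e^{-2}/C'$. The right side is then at most $Ce^{-2j}$ for $j\le u$. So \eqref{eq:lowdeg} is bounded by a constant. \qed

\subsection{Little information is retained (proof of Proposition~\ref{prop:mid}(b))}

\begin{lemma}[Compression of a random field]\label{lem:compress}
Let $\nu$ be a finite measure on $\Sph$, and let $F$ be a profile with kernel $K$ and $|F|\le B$. Let $T(x)=\sum_{i=1}^NF_x(z_i)$, with $z_i$ i.i.d.\ from $Q$. For any random variable $W$ taking at most $2^s$ values,
\[
\E\int\big(\E[T(x)\mid W]\big)^2\nu(dx)\le CN\Big(s\iint K^2\,d\nu\,d\nu\Big)^{1/2}+CB^2s^2\|\nu\| .
\]
\end{lemma}

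\begin{proof}
Work in $L^2(\nu)$. The covariance operator of one summand has kernel $K$. Its eigenvalues $\tau_j$ satisfy $\sum_j\tau_j^2=\iint K^2d\nu\,d\nu=:h^2$, and we may assume $h>0$. Put $\tau=h/\sqrt s$. Let $\Pi$ be the projection onto the eigenspaces with $\tau_j\le\tau$, and let $\hat T=\E[T\mid W]$. By Jensen's inequality,
\[
\E\|(I-\Pi)\hat T\|^2\le N\sum_{\tau_j>\tau}\tau_j\le Nh^2/\tau=Nh\sqrt s .
\]

For each value $w$ of $W$, let $e_w$ be the unit vector in the direction of $\Pi\hat T$ on $\{W=w\}$, or zero if that vector vanishes. Then
\[
\E\|\Pi\hat T\|^2\le\E\ip T{e_W}^2\le\E\max_w\ip T{e_w}^2 .
\]
Each $\ip T{e_w}$ is a sum of $N$ independent centered variables, with variance at most $\tau$ and absolute value at most $B\|\nu\|^{1/2}$. By Bernstein's inequality and a union bound over $2^s$ values, the last expectation is at most $C(N\tau s+B^2\|\nu\|s^2)$.
\end{proof}

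Let $\chi_t(x)=\E_\QQ[\Delta_t(x)^2\mid\mathcal F_{t-1}]$. Write $L_t=1+\theta T+T'$, where $T$ is the sum of $F^\mi_x$ over the middle samples of block $t$. The terms in the expansion of the product are orthogonal, so $\E_\QQ T'(x)^2\le C(n_0\theta^2K(1))^2$.

Apply Lemma~\ref{lem:compress} conditionally on $\mathcal F_{t-1}$, with $\nu=\nu_{t-1}$ and $W=W_t$. We have $\E_\QQ\|\nu_{t-1}\|\le1$, and part (a) gives $M_{t-1}(K^2)\le CR^2d^{-(k+2)}$. Summing over the blocks,
\begin{equation}\label{eq:info}
\sum_{t=1}^m\E_\QQ\int\chi_t\,d\nu_{t-1}
\le CdR\sqrt{\frac s{d^{k+2}}}+Cm\theta^2B^2s^2+\frac{CR^2d^2}m=o(u).
\end{equation}
The last step uses \eqref{eq:R} and $\theta s=O(d^{-2})$.

Let $\sigma$ be the first $t$ with $\Lambda_t(x^*)>e^u$. The left side of \eqref{eq:info} equals
\[
\E_{\PP'}\Big[\one_{\mathcal G}(x^*)\sum_{t\le\min(\sigma,m)}\chi_t(x^*)\Big].
\]
Also $\E_{\PP'}[1+\Delta_t(x^*)\mid x^*,\mathcal F_{t-1}]=1+\chi_t(x^*)$. So $\Lambda_t(x^*)\exp(-\sum_{t'\le t}\chi_{t'}(x^*))$ is a nonnegative $\PP'$-supermartingale starting from one.

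If $\sigma\le m$, then either this supermartingale exceeds $e^{u/2}$, or $\sum_{t\le\sigma}\chi_t(x^*)>u/2$. The first event has probability at most $e^{-u/2}$. The second, intersected with $\{x^*\in\mathcal G\}$, has probability $o(1)$ by \eqref{eq:info} and Markov's inequality. Since $\PP'(x^*\in\mathcal G)\to1$, part (b) follows. \qed

\section{High degrees via forgetting}\label{app:high}

Write $F=F^\hi$ and $K=K^\hi$. Since $F\ge-1-2B$, for large $d$ we have
\begin{equation}\label{eq:abs}
|F|\le F+5B,\qquad\E_Q|F_x|\le5B .
\end{equation}
All objects below are sequences indexed by $d$. A negligible bound proved for all sequences is uniform over positions in the stream, since we may choose the worst position for each $d$.

\subsection{Diffuse measures}

Let $\mu$ be a positive measure of mass at most one on pairs $(x,V)$, where $V$ is side information. Disintegrate it as $\mu(dx,dV)=\nu_V(dx)\,\pi(dV)$, with $\nu_V$ not necessarily normalized. For an integer $J\ge0$, define
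\[
\mathcal N_J(\mu)=\int\Big(\iint K(1+K)^J\,d\nu_V\,d\nu_V\Big)^{1/2}\pi(dV),\qquad
\mathcal D_J(\mu)=\inf_{\mu=\mu'+\mu''}\big\{\mathcal N_J(\mu')+\|\mu''\|\big\},
\]
where $\mu'$ and $\mu''$ are positive. By homogeneity, these do not depend on the choice of $\pi$. We call $\mu$ \emph{diffuse} if $\mathcal D_J(\mu)$ is negligible for every fixed $J$. We need three facts.

\begin{enumerate}[label=(D\arabic*)]
\item $\mathcal D_J$ is monotone and subadditive in $\mu$. It does not increase when $V$ is passed through a channel that does not depend on $x$.

This holds because the kernel $K(1+K)^J$ is nonnegative and defines a seminorm.

\item If $\mu^+$ is obtained by appending to $V$ a sample $z\sim(1+\theta F_x)Q$, then $\mathcal D_J(\mu^+)\le\mathcal D_{J+1}(\mu)$.

Indeed, the new fibers over $\pi\otimes Q$ are $(1+\theta F_x(z))\nu_V(dx)$. Averaging the double integral over $z$ multiplies its kernel by $1+\theta^2K\le1+K$. Now apply Jensen's inequality.

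\item For functions $\psi_V(z)$ with $|\psi_V|\le1$, we have $\int|\E_Q[F_x\psi_V]|\,d\mu\le5B\,\mathcal D_0(\mu)$.

On $\mu''$, use \eqref{eq:abs}. On a fiber $\nu$ of $\mu'$, let $\omega(x)$ be the sign of $\E_Q[F_x\psi_V]$. By Cauchy--Schwarz and $K\ge0$, the integral is at most $\|\int\omega(x)F_x\,\nu(dx)\|_{L^2(Q)}\le(\iint K\,d\nu\,d\nu)^{1/2}$.
\end{enumerate}

A \emph{program} of length $N$ has states $S_0,\dots,S_N\in\{0,1\}^s$. The state $S_0$ is a function of $V$, and $S_i$ is a function of $(V,S_{i-1},z_i)$. Starting from $\mu$, let $\mu_i$ be the measure of $(x,(V,S_i))$ when the samples are \emph{planted}, that is, drawn from $(1+\theta F_x)Q$. Let $\mu_i^0$ be this measure when they are \emph{null}, that is, drawn from $Q$. Put
\[
\delta=5\theta Bs=O(d^{-3/2}).
\]

\subsection{A state remembers few samples}

\begin{lemma}[Forgetting]\label{lem:forget}
Let $N$ be polynomial in $d$, and suppose that $\max_{i<N}\mathcal D_0(\mu_i)$ is negligible. Then $\|\mu_N-\mu_N^0\|\le\delta\|\mu\|+\negl$.
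\end{lemma}

\begin{proof}
We suppress $V$ in the transition probabilities. Let $p_i(v\mid w,z)$ be the probability that $S_N=v$ when $S_{i-1}=w$, $z_i=z$, and all later samples are null. Let $p_i(v\mid w)$ be its average over $z\sim Q$, and put $g_{i,w,v}(z)=p_i(v\mid w,z)/p_i(v\mid w)$.

Switch the samples from null to planted one at a time, starting with the first. This gives
\[
\|\mu_N-\mu_N^0\|\le\theta\sum_{i=1}^N\int\sum_vp_i(v\mid w)\,\big|\E_Q[F_x\,g_{i,w,v}]\big|\ d\mu_{i-1}(x,V,w).
\]
Split $g$ according to whether it exceeds $e^2$. The part with $g\le e^2$ is negligible by (D1) and (D3), because $v$ is drawn here without using $x$.

For the other part, define
\[
\beta_{i,w}(z)=\sum_vp_i(v\mid w,z)\,\one\{g_{i,w,v}(z)>e^2\}\in[0,1].
\]
This is the probability that the last state remembers sample $i$. By \eqref{eq:abs}, the contribution to the integrand is at most
\[
\E_Q[|F_x|\beta_{i,w}]\le5B\,\E_Q\beta_{i,w}+\big|\E_Q[F_x\beta_{i,w}]\big| .
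\]
The second term has negligible integral by (D3). Hence
\begin{equation}\label{eq:remember}
\|\mu_N-\mu_N^0\|\le5\theta B\sum_{i=1}^N\int\E_Q\beta_{i,w}\ d\mu_{i-1}+\negl .
\end{equation}

The integrand in \eqref{eq:remember} does not depend on $x$. For any function of $(V,S_{i-1})$ bounded by one, the same switching argument and (D3) show that its integrals under $\mu_{i-1}$ and $\mu_{i-1}^0$ differ by at most $5\theta B\sum_{j<N}\mathcal D_0(\mu_j)$. So we may replace $\mu_{i-1}$ by $\mu_{i-1}^0$ in \eqref{eq:remember}.

Now fix $V$, and let all samples be null. The function $g\log g-g+1$ is nonnegative, and it is at least $g$ for $g\ge e^2$. Hence
\[
\E\,\beta_{i,S_{i-1}}(z_i)\le I(z_i;S_N\mid S_{i-1})=I(z_i;S_N\mid z_1,\dots,z_{i-1}),
\]
where $I$ is mutual information. The equality holds because $(z_i,S_N)$ depends on the earlier samples only through $S_{i-1}$. By the chain rule, the sum over $i$ is at most the entropy of $S_N$, which is at most $s$. Integrating over $V$ finishes the proof.
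\end{proof}

\begin{lemma}[Diffuseness persists]\label{lem:persist}
Fix an integer $j\ge0$. For every diffuse $\mu$ and every program of length $N\le d^j$, the measure $\mu_N$ is diffuse, and $\|\mu_N-\mu_N^0\|\le\delta\|\mu\|+\negl$.
\end{lemma}

\begin{proof}
For each $j$, the second assertion follows from the first by Lemma~\ref{lem:forget}. The first holds for $j=0$ by (D1) and (D2). Assume both hold for $j$, and cut a program of length at most $d^{j+1}$ into $d$ pieces of length at most $d^j$.

For fixed $(x,V)$, let $\mathsf T_l$ and $\mathsf T_l^0$ be the planted and null transition matrices of piece $l$. Write
\[
\mathsf T_l=\mathsf A_l+\mathsf E_l,\qquad\mathsf A_l=\min(\mathsf T_l,\mathsf T_l^0),\qquad\mathsf E_l=(\mathsf T_l-\mathsf T_l^0)_+ ,
\]
entry by entry. We have $\mathsf A_l\le\mathsf T_l^0$ and $\mathsf E_l\le\mathsf T_l$. So, by (D1) and the induction hypothesis, the following holds. Apply to a diffuse measure any consecutive pieces, each through $\mathsf A_l$ or $\mathsf E_l$, with a bounded number of factors $\mathsf E_l$. Then the result is diffuse. Moreover, by the second assertion, each factor $\mathsf E_l$ multiplies the mass by at most $\delta$, up to a negligible additive error.

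Fix an integer $b$, and expand $\prod_l(\mathsf A_l+\mathsf E_l)$. There are polynomially many terms with fewer than $b$ factors $\mathsf E_l$, and each gives a diffuse measure. Group the other terms by the positions of their first $b$ factors $\mathsf E_l$. Within a group, the later factors sum to stochastic matrices. So each group has mass at most $\delta^b+\negl$, and there are at most $d^b$ groups. By (D1),
\[
\mathcal D_J(\mu_N)\le\negl+(d\delta)^b=O(d^{-b/2}).
\]
Since $b$ is arbitrary, $\mu_N$ is diffuse.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:high}}

Fix a block $t$. Let $V$ consist of the low samples, $W_1,\dots,W_{t-1}$, and the middle samples of block $t$. Given $V$, the algorithm acts on the high samples of this block as a program of polynomial length.

Let $\mu$ be the law of $(x^*,V)$ under $\PP'$, restricted to the event that $x^*$ is alive at time $t-1$. Its fibers over $\QQ$ are $L_t\nu_{t-1}$. With $\psi=K(1+K)^J$, it follows that $\mathcal N_J(\mu)^2\le2M_{t-1}(\psi)$. We bound $M_{t-1}(\psi)$ in three regions, using \eqref{eq:kernels}.
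\begin{itemize}[leftmargin=5mm]
\item If $|r|\le d^{-1/4}$, then $\psi$ is negligible because $R\to\infty$. Also $M_{t-1}(1)\le C$.
\item If $|r|>d^{-1/4}$ and $1-r^2\ge1/d$, then $\psi$ is polynomially bounded. The region has mass at most $Ce^{-c_0\sqrt d}$ by Proposition~\ref{prop:mid}(a).
\item If $1-r^2<1/d$, use \eqref{eq:crude} and $\E_\QQ L(x)L(x')\le e^{Cd}$. The contribution is at most $e^{Cd}d^{-(d-3)/2+J+1}$.
\end{itemize}
So $\mu$ is diffuse, uniformly in $t$, and Lemma~\ref{lem:persist} applies.

Couple $\PP$ and $\PP'$ using the same signal and the same low and middle samples. As long as $W_1,\dots,W_{t-1}$ agree, couple the two values of $W_t$ maximally. The probability that the two runs ever disagree is at most
\[
\PP'(x^*\text{ is not alive at time }m)+m(\delta+\negl).
\]
The first term vanishes by Proposition~\ref{prop:mid}(b), and the second is $O(d^{-1/2}\log d)$. \qed

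\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:mix}}

With probability $1-o(1)$, no component $j\ge2$ is used twice. So we may give each such sample its own uniform signal. The samples then have law $(1-\alpha)\bar P+\alpha P_{x_1^*}$, where $\bar P=\int P_x\,dx$.

Under both $\bar P$ and $Q$, the direction of $a$ is uniform and independent of $(\|a\|,y)$. Under $\bar P$, we have $\|a\|^2=G^2+\chi^2_{d-1}$ and $y=Y$. For $|t-d|\le d^{2/3}$ and $g^2\le d^{1/4}$, the $\chi^2_{d-1}$ density at $t-g^2$ is $1+o(1)$ times the $\chi^2_d$ density at $t$, uniformly. Hence $\bar P\ge(1-o(1))Q$, apart from a measure of negligible mass.

Up to a negligible error, each sample therefore follows \eqref{eq:model} with weight $\alpha/w$, with some probability $w=1-o(1)$. Otherwise it follows a fixed law, which an algorithm can simulate from its random tape. This transfers part (i).

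For part (ii), rotation invariance shows that $\E_{\bar P}f_x=\int\xi_k(\ip x{x'})\,dx'$ is a constant $c_d=O(1/d)$. Subtracting $\alpha(1-\alpha)c_d$ from each $\phi_i$ does not change the estimator, and it restores the first condition in \eqref{eq:mom}. The second condition holds because $\|\bar P-Q\|\to0$ and the fourth moments of $f_x$ are bounded. The proof in Appendix~\ref{app:low} then applies. \qed

\subsection{Proof of Corollary~\ref{cor:pr}}

\paragraph{The constants}
Here $\xi_k(r)=r^2+r^4+\dots+r^k$. The sequence $\kappa_k$ is nonincreasing and $\kappa_2=1/2$. Taking $r=0.9$ gives $\kappa_{12}\le1.4026/3.0591<0.46$.

To prove $\kappa_{10}=1/2$, we show that $\Phi(r)=-r-\log(1-r)-\xi_{10}(r)/2$ is nonnegative. We have
\[
\Phi'(r)=\frac{r^2}{1-r}\big(1-(1-r)w(r)\big),\qquad w(r)=2r+3r^3+4r^5+5r^7 .
\]
With $r=t/(1+t)$, the last factor of $\Phi'$, multiplied by $(1+t)^8$, equals
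\[
1+6t+16t^2+23t^3+18t^4+4t^5-4t^6-6t^7+t^8 .
\]
By Descartes' rule, $\Phi'$ has at most two zeros in $(0,1)$. It is positive near $0$. Since $w(0.865)=7.4203\ldots$ and $w(0.866)=7.4550\ldots$, it is negative at $0.865$ and positive at $0.866$. So the only interior local minimum of $\Phi$ lies between these two points. On that interval,
\[
\Phi'\le5.6\,(1-0.134\cdot7.4203)<0.032 .
\]
Since $\Phi(0.866)>3.6\cdot10^{-5}$, the local minimum is positive. As $\Phi(0)=0$, we conclude that $\Phi\ge0$.

For large $k$, taking $r=1-1/k$ gives $\kappa_k\le8(\log k)/k$. Conversely, the ratio in \eqref{eq:kappa} is at least $(\log k-2)/k$ when $r\ge1-k^{-1/2}$, and at least $1/(2\sqrt k)$ otherwise. This proves the statements about $\kappa_k$. Parts (i) and (ii) follow from Theorem~\ref{thm:main} with $k=10$ and $k=12$.

\paragraph{Storing the sample}
For part (iii), keep $N=\lceil(1+\epsilon)d/\alpha\rceil$ samples, rounded to precision $\tau=N^{-b}$ for a large constant $b$. With probability tending to one, all $\|a_i\|$ and $|y_i|$ are at most $2\sqrt d$, and at least $(1+\epsilon/2)d$ samples have $\eta_i=1$. This storage takes $O(\alpha^{-1}d^2\log d)$ bits.

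Say that $x$ fits a stored sample $(a,y)$ if $\big|y-|\ip ax|\big|\le4\tau\sqrt d$. Output the point of a $\tau$-net of $\Sph$, of size at most $(3/\tau)^d$, that fits the most samples. The net point nearest to $x^*$ fits every sample with $\eta_i=1$.

If $|\ip x{x^*}|\le1-\epsilon$, the conditional density of $\ip{a_i}x$ given $y_i$ is bounded by a constant. So the probability that some such net point fits $(1+\epsilon/2)d$ samples is at most
\[
(3/\tau)^d\,\big(CN\tau\sqrt d\big)^{(1+\epsilon/2)d}.
\]
This tends to zero when $b$ is large enough. \qed

\end{document}
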